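\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bW}{\bar{W}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title{A Direct Proof of Asymptotic Delay Optimality for
Interference-Limited CR Scheduling in the M/G/1 Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the DOIC algorithm of Ewaisha and Tepedelenlio\u{g}lu for a
cognitive radio uplink with average delay constraints and an instantaneous
interference constraint. Their theorem states that the algorithm stabilizes
its virtual queues and comes within $O(1/V)$ of the optimal convex delay cost,
where $V$ is a control parameter. We give a short, self-contained proof in the
nonpreemptive M/G/1 model on which their analysis rests, assuming load below
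one, finite fourth moments of the service times, and feasible delay bounds.
One estimate on the exponential of the workload compares a single frame of the
algorithm with any feasible policy, whatever its power control. This estimate
replaces the characterization of the achievable delay region, the optimal
randomized policy, the $c\mu$ theorem, and the separate optimization over
power. We also show that the theorem fails if the model is instead read as
slotted batch service.
\end{abstract}

\section{Introduction}
In an underlay cognitive radio (CR) network, secondary users (SUs) may use a
licensed channel provided that the primary user (PU) receives little
interference. An SU with a strong link to the PU must transmit at low power,
so its packets wait longer unless the scheduler compensates. In \cite{ET15},
Ewaisha and Tepedelenlio\u{g}lu propose the \emph{Delay Optimal with
Instantaneous Interference Constraint} (DOIC) algorithm for this purpose. It
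reorders the SUs after each busy period according to their past delays.
Theorem~1 of \cite{ET15} states that DOIC is asymptotically delay optimal.

The proof in \cite{ET15} follows Li and Neely \cite{LN}, whose argument is the
simplest earlier one that we know. That argument starts from the description
of all achievable delay vectors through a polymatroid \cite{FG,SY}. It takes
from there an optimal stationary randomization over priority lists, and uses
the $c\mu$ theorem to show that the algorithm does at least as well in each
frame. It also needs a moment bound for frames, and \cite{ET15} adds a ratio
form of Jensen's inequality from \cite{Neely}. Power that adapts to the channel
is not covered by these results. It is treated separately in \cite{ET16b},
through closed-form priority delays. The later papers \cite{ET16a,ET16b}
consider linear costs under a different service model and keep the same plan of
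proof.

We show that the achievable region need not be known. Let $L$ be the
unfinished work of a group of SUs. We split the time integral of
$e^{-\theta L}$ into three parts, according to whether the channel serves the
group, serves another SU, or idles. Each part has an elementary upper bound
under any policy. All three bounds are equalities over a frame in which the
group has top priority and full power. Letting $\theta\downarrow0$ gives the
only comparison that the theorem needs. Low power is just a form of idling, so
scheduling and power control are settled together.

The ingredients have a history. For stationary work-conserving policies, the
resulting inequality is the classical conservation law \cite{FG,SY}. The
function $e^{-\theta L}$ is the one used by Tak\'acs \cite{Takacs} and by Kella
and Whitt \cite{KW}, and splitting time by server activity is the idea of work
decomposition \cite{Boxma}. Integrating over thresholds of the priority index
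is the usual proof of the greedy rule. Scully and Harchol-Balter \cite{SH} use
work below such thresholds to analyze index policies in equilibrium. The
branching view of a busy period is due to Kendall \cite{Kendall}. We keep the
standard step of squaring the virtual queues \cite{Neely,LN}.

The contributions of this paper are: i) a one-sided, finite-horizon use of the
exponential function, which compares one frame with an arbitrary policy and
needs no steady state; ii) the resulting proof of the theorem in the M/G/1
model, which imports only textbook facts on Poisson and renewal processes; and
iii) an example showing that the theorem is false under slotted batch service.

Sections~\ref{Model} and~\ref{Problem} give the model and the problem.
Section~\ref{Algorithm} contains two lemmas, the algorithm and the theorem,
whose proof is completed in Appendix~\ref{MainProof}. Section~\ref{Slotted}
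discusses batch service, and Section~\ref{Conclusion} concludes.

\section{Network Model}\label{Model}
There are $N$ SUs, one base station and one PU. We use the nonpreemptive M/G/1
model that \cite{ET15} assumes and through which it invokes \cite{LN}.

\subsection{Channel and Interference Model}
Packet $j$ sees a power gain $\gamma_j$ to the base station and a power gain
$g_j$ to the PU. These pairs are independent across packets and independent of
the arrival times, with a law that depends on the SU. The interference limit
and the power limit together require
\begin{equation}\label{power}
P\le P_j^{\max}\triangleq\min(I_{\rm inst}/g_j,\,P_{\max}).
\end{equation}
At power $P$ the transmission lasts $1/(B_{\rm w}\log(1+P\gamma_j))$, where
$B_{\rm w}$ is the bandwidth. The shortest duration, denoted $S_j$, is reached
at \emph{full power} $P_j^{\max}$. Let $\sigma_i$ have the law of $S_j$ for a
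packet of SU $i$, and let $\mu_i\triangleq1/\E\sigma_i$. We assume
$\E\sigma_i^4<\infty$. This is the moment condition of \cite{ET15}, taken at
the power that DOIC uses.

\subsection{Queuing Model}
The SUs receive independent Poisson streams of rates $\lambda_i>0$, and all
buffers are empty at time $0$. Put $\Lambda\triangleq\sum_i\lambda_i$ and
$\rho_i\triangleq\lambda_i/\mu_i$, and assume
$\rho\triangleq\sum_i\rho_i<1$.

A \emph{policy} is any causal, possibly randomized rule that sends one packet
at a time, without preemption and subject to \eqref{power}. It may idle. It
learns the gains of a packet only after selecting it. If packet $j$ is sent
below full power, we count the first $S_j$ time units as \emph{work} and the
rest as \emph{idle time}.

Packet $j$ arrives at time $a_j$, starts transmission at time $b_j$, and has
delay $W_j\triangleq b_j-a_j$. Since it is selected unseen, $W_j$ is
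independent of $S_j$. The average delay of SU $i$ up to time $T$ is
\begin{equation}\label{delay}
\bW_i(T)\triangleq\frac{1}{\lambda_iT}\,
\E\sum_{j\text{ of SU }i:\ a_j\le T}W_j .
\end{equation}

Stopping times and predictability refer to the history of the arrivals, their
gains, and the policy's randomization. We use the Poisson compensation formula
\cite{Bremaud}: for a stopping time $H$, a predictable process $\Phi\ge0$ and a
function $\varphi\ge0$,
\begin{equation}\label{comp}
\E\!\!\sum_{j\text{ of SU }i:\ a_j\le H}\!\!\Phi(a_j)\varphi(S_j)
=\lambda_i\,\E\varphi(\sigma_i)\;\E\!\int_0^H\!\Phi\,dt .
\end{equation}

\subsection{Frames}
Suppose that the channel uses full power and never idles while packets wait. A
\emph{frame} is an idle period together with the busy period that follows.
Frame lengths are i.i.d.\ and do not depend on the order of service. Their mean
$\tau$ is at least $1/\Lambda$, the mean idle period.

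Let $A_i$ be the number of packets of SU $i$ in a frame, and let $D_i$ be their
total delay. By \eqref{comp}, $\E A_i=\lambda_i\tau$. If the frame is served
according to a priority list $\pi$, define $w_i^\pi$ by
\begin{equation}\label{wpi}
\E D_i=\lambda_i\tau\,w_i^\pi .
\end{equation}
We will not need a formula for $w_i^\pi$.

\section{Problem Statement}\label{Problem}
SU $i$ has a delay bound $d_i<\infty$ and a convex nondecreasing cost
$h_i:[0,\infty)\to\mathbb{R}$, which is therefore continuous. Write
$h(x)\triangleq\sum_ih_i(x_i)$. A policy is \emph{feasible} if its delays
satisfy
\begin{equation}\label{feasible}
W_i^*\triangleq\limsup_{T\to\infty}\bW_i(T)\le d_i\quad\text{for all }i .
\end{equation}
The problem is to minimize $h(W^*)$ over feasible policies. These include the
policies of \cite{ET15}, which choose a list for each frame and control the
power.

We assume that a feasible policy exists, and from now on $W^*$ is the delay
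vector of an \emph{arbitrary} one. In particular, it may be an optimal one.

\section{Power Allocation and Scheduling Algorithm}\label{Algorithm}
\subsection{Delay Within One Frame}
Let $G\triangleq\sum_j(1+S_j)$, where the sum is over the packets of one frame.
Then $G\ge1$, $A_i\le G$ and $D_i\le G^2$ under every list. The first lemma
shows that $\tau$, $w_i^\pi$ and the constants below are finite.

\begin{lma}\label{moments}
$\E G^4<\infty$.
\end{lma}
\begin{proof}
The order of service does not affect $G$, so serve in order of arrival. Call
the packets that arrive during a transmission its children. The busy period is
then a Galton--Watson tree. Let $G_n$ be the part of $G$ due to the first $n$
generations, with $G_0=0$. The service time $S$ of the root satisfies
$\Lambda\E S=\rho$.

Given $S$, the variable $G_{n+1}-1-S$ is a sum of Poisson$(\Lambda S)$ many
independent copies of $G_n$, so its $q$th cumulant is $\Lambda S\,\E G_n^q$.
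Express moments through cumulants and average over $S$. For $p\le4$ this gives
\[
\E G_{n+1}^p=\rho\,\E G_n^p+Q_p(\E G_n,\dots,\E G_n^{p-1}),
\]
where $Q_p$ is a polynomial whose coefficients involve only the first $p$
moments of $S$. As $\rho<1$, induction on $p$ shows that $\E G_n^p$ is bounded
in $n$. Finally, $G_n\uparrow G$.
\end{proof}

The second lemma is the heart of the proof.

\begin{lma}\label{key}
If the SUs of a set $\cB$ precede all others in the list $\pi$, then
$\sum_{i\in\cB}\rho_iw_i^\pi\le\sum_{i\in\cB}\rho_iW_i^*$.
\end{lma}
\begin{proof}
Let $L(t)$ be the unfinished work of the SUs in $\cB$, and let $U(t)$ be that
of all SUs. We treat two cases together:
\begin{itemize}
\item[(F)] one frame under $\pi$ at full power, with $H$ its length;
\item[(P)] the feasible policy, with $H=T$ deterministic.
\end{itemize}
A packet of $\cB$ contributes $S_jW_j+S_j^2/2$ to $\int_0^\infty L\,dt$, and
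$S_j$ is independent of the pair $(W_j,\mathbf{1}\{a_j\le H\})$. With
$\kappa\triangleq\sum_{i\in\cB}\lambda_i\E\sigma_i^2/2$, it follows that
\begin{align}
\frac1\tau\,\E\!\int_0^H\!L\,dt&=\sum_{i\in\cB}\rho_iw_i^\pi+\kappa
&&\text{in (F)},\label{areaF}\\
\frac1T\,\E\!\int_0^T\!L\,dt&\le\sum_{i\in\cB}\rho_i\bW_i(T)+\kappa
&&\text{in (P)}.\label{areaP}
\end{align}
Inequality \eqref{areaP} holds for every set of SUs. Hence
$\int_0^T\E U\,dt=O(T)$ in (P), and $\E U(T)$ is bounded along some sequence
$T\to\infty$.

Fix $\theta>0$, and put $Z(t)\triangleq e^{-\theta L(t)}$ and
\[
\psi\triangleq\sum_{i\in\cB}\lambda_i\,
\frac{\E[1-e^{-\theta\sigma_i}]}{\theta}\le\rho<1 .
\]
Split $J\triangleq\E\int_0^HZ\,dt$ into three parts.

\emph{1) The channel works for $\cB$.} At these times $Z$ grows at rate
$\theta Z$. Its only other changes are drops of size
$Z(a_j-)(1-e^{-\theta S_j})$ at the arrivals of $\cB$. Since
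$Z(H)\le1=Z(0)$, the total growth is at most the total drop. By \eqref{comp},
this part is at most $\psi J$.

\emph{2) The channel works on a packet $j$ outside $\cB$.} For $0\le s<S_j$,
$L(b_j+s)$ is at least the work $X_j(s)$ that $\cB$ receives during
$(b_j,b_j+s]$. Given the history at $b_j$, which includes $S_j$, the mean of
$e^{-\theta X_j(s)}$ is $e^{-\theta\psi s}$. Every packet started by time $H$
has arrived by time $H$. By \eqref{comp}, this part is at most $\chi\,\E H$,
where
\[
\chi\triangleq\sum_{i\notin\cB}\lambda_i\,
\E\!\int_0^{\sigma_i}\!e^{-\theta\psi s}\,ds .
\]

\emph{3) The channel is idle.} The idle time is
$H-\sum_{a_j\le H}S_j+U(H)$, and $Z\le1$. So this part is at most
$(1-\rho)\E H+\E U(H)$.

Adding the three bounds gives
\begin{equation}\label{balance}
(1-\psi)J\le(\chi+1-\rho)\,\E H+\E U(H).
\end{equation}
In case (F) all three bounds are equalities, because $U(H)=0$, and because
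$L=0$ whenever the channel idles or starts a packet outside $\cB$. Thus the
time average $J/\E H$ equals $\alpha\triangleq(\chi+1-\rho)/(1-\psi)$ in (F).
In (P) it is at most $\alpha+o(1)$ along the sequence chosen above.

Now use $L\ge(1-Z)/\theta$ in (P), together with \eqref{areaP}:
\[
\sum_{i\in\cB}\rho_iW_i^*+\kappa\ \ge\ \frac{1-\alpha}{\theta}
=\frac1\tau\,\E\!\int_0^H\!\frac{1-e^{-\theta L}}{\theta}\,dt ,
\]
where the last expectation is taken in (F). As $\theta\downarrow0$, the right
side increases to \eqref{areaF}. Cancel $\kappa$.
\end{proof}

\subsection{Algorithm}
Number the frames $k=0,1,\dots$ and fix $V>0$. Each SU has a virtual queue
$Y_i(k)$, with $Y_i(-1)=Y_i(0)=0$.

\smallskip
\noindent\textbf{DOIC Algorithm \cite{ET15}} (frame $k$):
\begin{enumerate}
\item Let $\pi(k)$ list the SUs by decreasing $Y_i(k)\mu_i$, with ties broken
arbitrarily.
\item Let $r_i(k)$ minimize $Vh_i(r)-\lambda_i\hat Y_i(k)\,r$ over
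$r\in[0,d_i]$.
\item Serve the frame according to $\pi(k)$, at full power.
\item Put $\Delta_i(k)\triangleq D_i(k)-A_i(k)r_i(k)$ and
$Y_i(k+1)\triangleq(Y_i(k)+\Delta_i(k))^+$.
\end{enumerate}
The algorithm as printed in \cite{ET15} has $\hat Y_i(k)=Y_i(k-1)$, while the
analysis there uses $\hat Y_i(k)=Y_i(k)$. Our proof covers both choices.

\begin{thm}\label{main}
In the model of Section~\ref{Model}, let $W^*$ be the delay vector of any
feasible policy, and let
$C\triangleq\frac32\,\E[G^4]\sum_i(1+d_i)^2$. Under DOIC,
\begin{equation}\label{bound}
\limsup_{T\to\infty}\sum_{i=1}^Nh_i\big(\bW_i(T)\big)
\le\frac{C\sum_{i=1}^N\lambda_i}{V}+\sum_{i=1}^Nh_i(W_i^*).
\end{equation}
Moreover, for every $i$, the queue $Y_i$ is mean rate stable, that is,
$\E Y_i(K)/K\to0$, and $\limsup_{T}\bW_i(T)\le d_i$.
\end{thm}
\begin{proof}
See Appendix~\ref{MainProof}.
\end{proof}

In \cite{ET15} the average delays are defined as the limits of \eqref{delay},
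which are presumed to exist. In that case \eqref{bound} is exactly the
inequality stated there. The constant $C$ does not depend on $V$ or on the
costs. Besides the arrival and channel statistics it involves the bounds $d_i$.
So does the constant of \cite{ET15}, which bounds the second moments of the
same increments $\Delta_i(k)$; the dependence is written out in \cite{ET16a}.
No strict feasibility is needed.

\section{Slotted Batch Service}\label{Slotted}
Besides the M/G/1 model, \cite{ET15} writes down a slot recursion. In it, the
scheduled SU holds the channel for a whole slot and sends as many of its
waiting packets as its rate allows. The two descriptions are not equivalent,
since a short queue wastes the rest of its slot. The results of \cite{LN} do
not apply to the recursion, and no other proof can fill this gap.

\begin{prop}\label{counter}
Under slotted batch service there is a feasible instance, with two SUs and
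linear costs, in which the excess cost of DOIC stays bounded away from zero as
$V\to\infty$.
\end{prop}
\begin{proof}
See Appendix~\ref{CounterProof}.
\end{proof}

This is why the theorem must be read in the M/G/1 model. The proof of
Theorem~\ref{main} does not use Proposition~\ref{counter}.

\section{Conclusion}\label{Conclusion}
We have proved the asymptotic delay optimality of DOIC in the nonpreemptive
M/G/1 model, under the load, moment and feasibility assumptions above. The
comparison with other policies comes down to inequality \eqref{balance}, which
holds for every schedule and power control and is tight on a priority frame.
The set of achievable delays and the form of an optimal policy play no role.

\appendices
\section{Proof of Theorem \ref{main}}\label{MainProof}
Write $\E_k$ for the expectation given the history at the start of frame $k$,
including $\pi(k)$ and $r(k)$. For every $s\ge0$, the set
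$\cB_s\triangleq\{i:Y_i(k)\mu_i>s\}$ heads the list $\pi(k)$. Since
$\lambda_i=\rho_i\mu_i$, Lemma~\ref{key} gives
\begin{multline}\label{layers}
\sum_i\lambda_iY_i(k)\big(w_i^{\pi(k)}-W_i^*\big)\\
=\int_0^\infty\sum_{i\in\cB_s}\rho_i\big(w_i^{\pi(k)}-W_i^*\big)\,ds\le0 .
\end{multline}

Square the update in Step 4, and use $|\Delta_i|\le(1+d_i)G^2$,
$\E_kA_i(k)=\lambda_i\tau$, \eqref{wpi} and \eqref{layers}:
\begin{multline}\label{drift}
\tfrac12\E_k\big[\|\bY(k+1)\|^2-\|\bY(k)\|^2\big]\\
\le\frac C3+\tau\sum_i\lambda_iY_i(k)\big(W_i^*-r_i(k)\big).
\end{multline}
As $W_i^*\in[0,d_i]$, it is a candidate in Step 2. Therefore
\begin{multline*}
\lambda_iY_i(k)\big(W_i^*-r_i(k)\big)
\le V\big(h_i(W_i^*)-h_i(r_i(k))\big)\\
+\lambda_id_i\,|Y_i(k)-\hat Y_i(k)| .
\end{multline*}
We have $\tau\lambda_i\le\E G$ and
$\E|Y_i(k)-\hat Y_i(k)|\le(1+d_i)\E G^2$. Also $\E G\,\E G^2\le\E G^4$, since
$G\ge1$. So the last terms add at most $2C/3$ to the mean of \eqref{drift}.

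Take expectations, sum over $k<K$, and apply Jensen's inequality. With
$\bar r(K)\triangleq\frac1K\sum_{k<K}\E\,r(k)$, we obtain
\begin{equation}\label{summed}
\frac{\E\|\bY(K)\|^2}{2K}+V\tau\,h(\bar r(K))\le C+V\tau\,h(W^*).
\end{equation}
Since $h(\bar r(K))\ge h(0)$, this gives $\E Y_i(K)=O(\sqrt K)$, which proves
mean rate stability. Since $\tau\ge1/\Lambda$, it also gives
\begin{equation}\label{rbound}
h(\bar r(K))\le h(W^*)+C\Lambda/V .
\end{equation}

It remains to compare the delays with $\bar r$. Step 4 implies
$Y_i(K)\ge\sum_{k<K}\Delta_i(k)$, so
\[
\E\sum_{k<K}D_i(k)\le\lambda_i\tau K\,\bar r_i(K)+O(\sqrt K).
\]
Take $K=\lceil T/\tau\rceil$, and let $\nu(T)$ be the number of frames begun by
time $T$. By the strong law and the elementary renewal theorem \cite{Ross},
$\nu(T)/T\to1/\tau$ almost surely and in expectation, hence in $L^1$ by
Scheff\'e's lemma. The event $\{k<\nu(T)\}$ is known at the start of frame $k$.
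So the frames with $K\le k<\nu(T)$ carry an expected delay of at most
$\E[G^2]\,\E(\nu(T)-K)^+=o(T)$. Consequently
\[
\bW_i(T)\le\bar r_i(K)+o(1)\le d_i+o(1).
\]
Each $h_i$ is nondecreasing and uniformly continuous on $[0,d_i+1]$, so
\eqref{bound} follows from \eqref{rbound}.\hfill$\square$

\section{Proof of Proposition \ref{counter}}\label{CounterProof}
Take slots of unit length, $\lambda_1=\lambda_2=1/4$, $h_1(x)=2x$ and
$h_2(x)=x$. A packet can be sent from the slot after its arrival. Choose the
gains so that the two full-power rates always lie in $[m,m+1)$ and
$[3m,3m+1)$, for an integer $m\ge3$. Then $\mu_2>2\mu_1$.

Under either list, a frame ends no later than it would if one packet were sent
per slot. That system has load $1/2$, and the length and packet count of its
frames have all moments finite. By dominated convergence, as $m\to\infty$ the
average delays of a fixed list tend to those of the system in which the
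scheduled SU empties its buffer. That system is symmetric: the first SU in the
list has delay $u=1/2$, and the second has some delay $v>u$. Since
$2u+v<2v+u$, we can fix $m$ so that the list $(1,2)$ is strictly cheaper than
$(2,1)$. Next fix $d_1=d_2=d$ so large that, for some $\delta>0$, both lists
satisfy $\E D_i\ge\delta$ and $\E[D_i-dA_i]\le-\delta$. Both lists are then
feasible.

Put $y_1=8V$ and $y_2=4V$. Step 2 selects $r_i(k)=0$ if $\hat Y_i(k)<y_i$, and
$r_i(k)=d$ if $\hat Y_i(k)>y_i$. The increments of $Y_i$ have bounded second
moments, so squaring Step 4 gives
\begin{multline*}
\E(Y_i(k+1)-y_i)^2\le\E(Y_i(k)-y_i)^2\\-2\delta\,\E|Y_i(k)-y_i|+c,
\end{multline*}
with $c$ independent of $V$ and $k$. Hence the long-run average of
$\E|Y_i(k)-y_i|$ is at most $c/(2\delta)$. On the other hand,
$y_2\mu_2-y_1\mu_1=4V(\mu_2-2\mu_1)$ is a positive multiple of $V$. By Markov's
inequality, DOIC uses the list $(1,2)$ in an expected long-run fraction
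$O(1/V)$ of the frames.

Let $w_i$ be the average delays of the fixed list $(2,1)$. The conditional mean
of $D_i(k)-w_iA_i(k)$ is zero in frames that use this list, and is bounded in
the others. At most $T+1$ frames begin by time $T$, and the last of them
contributes $O(\sqrt T)$ in expectation, by the second moment bound. Thus
$\liminf_T\bW_i(T)\ge w_i-O(1/V)$. The cost of DOIC is therefore at least that
of $(2,1)$ minus $O(1/V)$, while the feasible list $(1,2)$ is cheaper than
$(2,1)$ by a fixed amount.\hfill$\square$

\end{document}
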